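\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Net}{Net}

\title{Federated Learning with Zero Optimality Gap against Any Byzantine Minority via Majority Flows}
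\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine attacks and data heterogeneity usually leave Federated Learning (FL) with an error that no amount of training removes. Zuo et al.\ found an exception: if every honest gradient has cosine at least $\gamma>0$ with the global gradient, averaging normalized gradients attains zero optimality gap. Their guarantee requires a Byzantine fraction below $\gamma/(1+\gamma)$, which vanishes as heterogeneity grows. We prove that for convex losses the true breakdown point is $1/2$ for every $\gamma>0$. Our Federated Majority Flow Algorithm (Fed-MFA) uses only normalized gradients. With local training, it reaches gap $\mathcal O(1/T)$ after $T$ rounds, with a constant independent of $\gamma$, the dimension and the number of clients. It needs neither strong convexity nor comparable gradient norms. The result extends to problems that no client can solve alone: if only groups of $r$ honest clients are aligned with the global gradient, then $B$ attackers among $M$ clients can be tolerated for every $\gamma>0$ exactly when $2B+r\le M$, in polynomial time for fixed $r$. The algorithm routes weighted models through a series-parallel network in which every Byzantine reply is a valid constraint. Its output approaches the convex hull of honestly trained models at a dimension-free rate. We also prove that for non-convex local losses the threshold $\gamma/(1+\gamma)$ is optimal among algorithms based on normalized gradients whenever $1/\gamma$ is an integer.
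\end{abstract}

\section{Introduction}\label{sec:intro}

In FL, a server trains a model on data that remain with $M$ clients. Some clients may be Byzantine: they know everything about the system, collude, and send whatever they like. The standard defense replaces the average of the uploaded gradients by a robust aggregate \citep{blanchard2017,yin2018}.

Heterogeneous data make this harder, because an unusual honest client looks like an attacker. Under the usual bounds on gradient dissimilarity, every algorithm retains a positive error \citep{karimireddy2022,allouah2023}. This raises two questions. Which kinds of heterogeneity permit \emph{zero optimality gap}? How many attackers can then be tolerated by an efficient algorithm?

\citet{zuo2024} proposed measuring heterogeneity by directions alone. Their Type~II assumptions imply that the normalized gradient of each honest client has expected inner product at least $\gamma$ with the normalized global gradient. Local gradients may still differ in length by arbitrary factors. Their algorithm Fed-NGA averages the normalized uploads, and attains zero gap if the Byzantine fraction $\beta$ satisfies
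\begin{equation}\label{e:nga}
\beta<\frac{\gamma}{1+\gamma}.
\end{equation}
This allows fewer than $15\%$ attackers at an angle of $80^\circ$, and fewer than $2\%$ at $89^\circ$. They leave open whether more general assumptions can give zero gap. Other efficient methods with zero gap share the weakness of \eqref{e:nga}: the tolerated fraction decays with heterogeneity or with the condition number. Table~\ref{tab:ref} lists them, and Appendix~\ref{app:related} gives more detail.

\begin{table}[t]
\centering
\caption{Guarantees of zero optimality gap on heterogeneous data. Here $L/\mu$ is the condition number and $B$ is the number of Byzantine clients.}\label{tab:ref}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
\textbf{Reference}&\textbf{Loss}&\textbf{Heterogeneity}&\textbf{Tolerated attack}&\textbf{Time}\\
\midrule
\citet{gupta2020}&convex&$2B$-redundancy&$2B<M$&exponential, exact solves\\
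\citet{gupta2020}&strongly convex&$2B$-redundancy&$\beta=\mathcal O(\mu/L)$&polynomial\\
\citet{allouah2023}&non-convex&$(0,b)$-dissimilarity&at most $1/(2+b^2)$&polynomial\\
\citet{zuo2024}&non-convex&cosine $\ge\gamma$&$\beta<\gamma/(1+\gamma)$&polynomial\\
\midrule
\textbf{This work}&convex&cosine $\ge\gamma$&$\beta<1/2$&polynomial\\
\textbf{This work}&convex&groups of $r$ aligned&$2B+r\le M$&polynomial for fixed $r$\\
\bottomrule
\end{tabular}}
\end{table}

We show that for convex losses the angle affects only the amount of local computation, and has no effect on the breakdown point. Replacing the mean by a rule such as the geometric median does not achieve this. When $\gamma=1/k$, every symmetric, orthogonally equivariant rule for normalized gradients can be stalled at $\beta=1/(k+1)$, even on strongly convex quadratics.

Our starting point is that local training by an honest client produces a good model, and that a convex combination of good models is good. The difficulty is that good models may be far apart, so a robust center of them can be bad. What is needed is a point near the convex hull of the honest models. With one upload per client, a point of that hull can be guaranteed only if $M>(p+1)B$, where $p$ is the dimension \citep{mendes2015}.

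Fed-MFA avoids this barrier by interaction. It places clients on the edges of a network in which the honest clients occupy both a source-to-sink \emph{path} and a \emph{cut}. The server maintains a flow of weighted models and turns each reply into a homogeneous linear constraint on one edge. The flow that carries the optimum along the honest path is zero on all Byzantine edges. It therefore satisfies every constraint that an attacker can create, and ordinary projections drive the violations to zero. The honest cut then expresses the value of the flow, up to a vanishing error, as a convex combination of honest models. The server never learns the path or the cut.

\textbf{Contributions:}
\begin{itemize}
\item \textbf{Algorithmically}, we reduce learning with any Byzantine minority to a convex feasibility problem with no corrupted constraints. Whenever honest training does not move away from a common solution, the output is within $\mathcal O(1/\sqrt T)$ of the convex hull of honestly trained models, in any dimension (Theorem~\ref{thm:hull}). This statement involves no bound on angles.
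\item \textbf{Theoretically}, we prove zero optimality gap with an explicit polynomial rate for every $\gamma>0$ and every $\beta<1/2$. We do so under a weaker alignment assumption, which concerns only groups of $r$ clients (Theorem~\ref{thm:main}), and we determine the exact breakdown point (Theorem~\ref{thm:sharp}).
\item \textbf{As limits}, we show that convex structure is needed. In the non-convex setting of \citet{zuo2024}, no algorithm based on normalized gradients improves on \eqref{e:nga} when $1/\gamma$ is an integer (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Problem Statement}\label{sec:problem}

\subsection{Problem Setup}

\textbf{FL optimization problem:} The clients form the set $\cM=\{1,\dots,M\}$. Client $m$ has a continuously differentiable loss $F_m:\R^p\to\R$ and a public weight $\alpha_m>0$. The weights sum to one, and $\alpha(S)=\sum_{m\in S}\alpha_m$. Following \citet{zuo2024}, the objective is
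\[
F(w)=\sum_{m\in\cM}\alpha_mF_m(w).
\]
Theorems~\ref{thm:hull} and~\ref{thm:main} do not use this formula, so they apply equally when $F$ averages the honest losses only. We translate coordinates so that the initial model is $0$. For a minibatch $\xi$, which may be the whole local dataset, write
\[
u_m(w,\xi)=\frac{\nabla F_m(w,\xi)}{\norm{\nabla F_m(w,\xi)}},
\]
with $u_m=0$ when the gradient is zero. Minibatches are drawn afresh at every call.

\textbf{Byzantine attack:} An unknown fixed set $\cB\subset\cM$ is Byzantine, and $\cH=\cM\setminus\cB$ is honest. The Byzantine fraction is $\beta=\alpha(\cB)$. The attackers see all data, all messages and all random choices already made. Their replies need not be consistent with any loss function, or with each other.

\subsection{Algorithm Description}

A \emph{committee} is a set of $r$ clients, and it is \emph{honest} if all its members are. The setting of \citet{zuo2024} corresponds to $r=1$.

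\textbf{Majority Network:} Let $\cN_0$ be a single edge. The network $\cN_{h+1}$ has three parallel branches, each made of two copies of $\cN_h$ in series. Thus $\cN_h$ has $N=6^h$ edges. In $\cN_0$, the edge is both a path and a cut, and any vector placed on it is a flow whose value is that vector. In $\cN_{h+1}$:
\begin{itemize}
\item a \emph{path} chooses one branch and a path in each of its two copies;
\item a \emph{cut} chooses one copy in each branch and a cut in each chosen copy;
\item a \emph{flow} consists of flows on the six copies, such that the two copies in each branch have the same value. Its \emph{value} is the sum of the three branch values.
\end{itemize}
Induction on $h$ gives two facts.
\begin{enumerate}
\item[(P)] A path has $2^h$ edges. Placing a vector on all of them, and zero elsewhere, gives a flow whose value is that vector.
\item[(C)] A cut has $3^h$ edges. The sum of a flow over any cut equals its value.
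\end{enumerate}

Each edge is labelled with a committee. A labelled network is \emph{safe} if it has a path and a cut whose labels are all honest. Given three labelled copies $X,Y,Z$ of $\cN_h$, let $\Maj(X,Y,Z)$ be the labelled $\cN_{h+1}$ with branches $(X,Y)$, $(Y,Z)$ and $(Z,X)$.

Fix a depth $D$. For a set $S$ of at most $r$ clients, define a random labelled network $\Net(S)$ as follows. If $|S|=r$, it is one edge labelled $S$. Otherwise, draw $3^D$ clients $m_i\notin S$ independently, with probabilities proportional to their weights. Build the networks $\Net(S\cup\{m_i\})$ independently, and combine them by a complete ternary tree of $\Maj$ operations. Before training, the server draws $\Net(\emptyset)$, which is a labelling of $\cN_{h}$ with $h=rD$.

\textbf{Local Updating:} Given a model $y$, a committee $S$ sets $y_0=y$, performs the $K$ steps
\begin{equation}\label{e:local}
y_{i+1}=y_i-\frac{\eta}{r}\sum_{m\in S}u_m(y_i,\xi_{m,i}),\qquad i=0,\dots,K-1,
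\end{equation}
and returns $q=y_K$. For $r=1$ this needs no communication. For $r>1$ the server relays the steps. A committee that is not honest may return any vector.

\textbf{Aggregation and Broadcasting:} Let $R>0$ bound the distance to an optimum. The server stores a vector $z_e\in\R^{p+1}$ on each edge. It represents a model $y$ with weight $\lambda\ge0$ by $\lambda(y,R)$. Define
\[
\cK=\{(x,s)\in\R^p\times\R:\norm{x}\le s\},\qquad
\cA=\{z: z\text{ is a flow of value }(w,R)\text{ for some }w\in\R^p\}.
\]
A round consists of three Euclidean projections: onto the cone $\cK$ on each edge, onto a halfspace determined by the reply on each edge, and onto the affine space $\cA$. Algorithm~\ref{alg} gives the details, with $\Pi$ denoting projection. The three projections take $\mathcal O(pN)$ arithmetic operations (Appendix~\ref{app:network}).

\begin{algorithm}[t]
\caption{Fed-MFA}\label{alg}
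\begin{algorithmic}[1]
\STATE \textbf{Input:} labelled network, radius $R$, tolerance $\rho\ge0$, number of rounds $T$.
\STATE $z^0=\Pi_\cA(0)$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $(w^t,R)$ be the value of the flow $z^t$.
\FOR{every edge $e$ in parallel}
\STATE Write $\tilde z^t_e=\Pi_\cK(z^t_e)$ as $\lambda^t_e(y^t_e,R)$, with $y^t_e=0$ if $\lambda^t_e=0$.
\STATE Send $y^t_e$ to the committee of $e$ and receive $q^t_e$.
\STATE Set $\mu^t_e=\frac12\max\{\norm{y^t_e-q^t_e}-\rho,\,0\}$.
\IF{$\mu^t_e=0$}
\STATE $\hat z^t_e=\tilde z^t_e$.
\ELSE
\STATE Set $a=(y^t_e-q^t_e)/\norm{y^t_e-q^t_e}$ and $c=\ip{a}{y^t_e}-\mu^t_e$.
\STATE Let $\hat z^t_e$ be the projection of $\tilde z^t_e$ onto $H^t_e=\{(x,s):\ip{a}{x}\le cs/R\}$.
\ENDIF
\ENDFOR
\STATE $z^{t+1}=\Pi_\cA(\hat z^t)$.
\ENDFOR
\STATE \textbf{Output:} $\hat w=\frac1T\sum_{t<T}w^t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

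\subsection{Assumptions}

\begin{assumption}[Honest Majority]\label{ass:majority}
There is $\tau\in(0,1]$ such that $\alpha(\cH\setminus S)-\alpha(\cB)\ge\tau$ for every $S\subseteq\cH$ with $|S|\le r-1$.
\end{assumption}

For $r=1$ this says $\beta<1/2$, with $\tau=1-2\beta$. For equal weights and at most $B$ attackers, it holds with $\tau=(M-2B-r+1)/M$ whenever $2B+r\le M$.

\begin{assumption}[Smooth Convex Objective]\label{ass:convex}
The function $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $w^*$ with $\norm{w^*}\le R$.
\end{assumption}

\begin{assumption}[Committee Alignment]\label{ass:align}
There is $\gamma\in(0,1]$ such that, for every honest committee $S$ and every $w$,
\[
\frac1r\sum_{m\in S}\E\,\ip{u_m(w,\xi)}{\nabla F(w)}\ge\gamma\norm{\nabla F(w)}.
\]
\end{assumption}

\begin{assumption}[Common Minimizer]\label{ass:star}
For every honest $m$ and every $w$, almost surely $\ip{u_m(w,\xi)}{w-w^*}\ge0$.
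\end{assumption}

For convex local losses and full batches, both of the last two assumptions follow from the Type~II heterogeneity bound of \citet{zuo2024}, with $r=1$, for any angle below $90^\circ$. Assumption~\ref{ass:align} becomes weaker as $r$ grows. For $r\ge2$ it covers problems in which every client is blind to some directions. Appendix~\ref{app:assumptions} proves these statements.

\subsection{Convergence Analysis}

We first bound the size of the network.

\begin{lemma}\label{lem:network}
Let Assumption~\ref{ass:majority} hold, let $0<\delta\le\tau/4$, and set
\[
D=\lceil\log_{3/2}(2/\tau)\rceil+\lceil\log_2\log_2(1/\delta)\rceil .
\]
Then $\Net(\emptyset)$ is safe with probability at least $1-\delta$, and its number of edges satisfies
\[
N\le\Bigl(36\,(2/\tau)^{4.42}\,\bigl(\log_2(1/\delta)\bigr)^{2.59}\Bigr)^{r}.
\]
Moreover, there is one labelled network with $N=(2M/\tau)^{\mathcal O(r)}$ that is safe for all sets $\cB$ satisfying Assumption~\ref{ass:majority}.
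\end{lemma}

\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

\subsubsection{Without an alignment assumption}

The first theorem holds for any local training procedure.

\begin{theorem}\label{thm:hull}
Let the network be safe. Suppose there is a point $w^*$ with $\norm{w^*}\le R$ such that every reply $q$ of an honest committee to a model $y$ satisfies
\begin{equation}\label{e:fejer}
\norm{q-w^*}^2\le\norm{y-w^*}^2+\rho^2 .
\end{equation}
Let $C$ be a cut with honest labels. Then, against every attack, there are probability vectors $\pi^t$ on $C$, each determined before the replies of round $t$, such that
\begin{equation}\label{e:hull}
\Bigl\lVert\hat w-\frac1T\sum_{t<T}\sum_{e\in C}\pi^t_eq^t_e\Bigr\rVert\le\rho+R\sqrt{\frac{68N}{T}} .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hull}.
\end{proof}

\begin{remark}
Suppose only that the honest losses are convex and $L$-smooth and share a minimizer $w^*$ of norm at most $R$. Let each committee run $K$ steps of gradient descent on its average loss, with step size $1/L$. By the standard analysis of gradient descent, \eqref{e:fejer} holds with $\rho=0$, and an honest reply has gap at most $2LR^2/K$ for that loss. So the output approaches a mixture of models, each of which nearly fits the data of $r$ honest clients. Up to the error in \eqref{e:hull}, it is as good as the worst of these models under every convex $1$-Lipschitz criterion at once.
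\end{remark}

\subsubsection{With Assumptions~\ref{ass:convex}, \ref{ass:align} and~\ref{ass:star} on the loss function}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}, \ref{ass:align} and~\ref{ass:star} hold, and let the network be safe. Take $K\ge3$ with $3\ln K\le\gamma\sqrt K$. Run Fed-MFA with the local update \eqref{e:local} and
\[
\eta=\frac{3R\ln K}{\gamma K},\qquad\rho=\eta\sqrt K .
\]
Then, against every attack,
\begin{equation}\label{e:main}
\frac{1}{2L}\E\norm{\nabla F(\hat w)}^2\le\E F(\hat w)-F(w^*)\le LR^2\left(\frac{136N}{T}+\frac{36\ln^2K}{\gamma^2K}\right).
\end{equation}
The expectation is over the minibatches and any randomness of the attack.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Take $r=1$, and fix any $\beta<1/2$ and a failure probability $\delta$.
\begin{itemize}
\item \emph{Rate.} Gap $\varepsilon$ needs $T=\mathcal O(LR^2/\varepsilon)$ rounds, with $K=\widetilde{\mathcal O}(LR^2/(\gamma^2\varepsilon))$ local steps in each. The expected gradient norm is then $\mathcal O(LR/\sqrt T)$. The angle enters only through $K$.
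\item \emph{Cost.} The size $N$ does not depend on $M$, $p$, $\gamma$ or $\varepsilon$. The server therefore spends $\mathcal O(p)$ time per round. The hidden constants are polynomial in $1/(1-2\beta)$ and $\log(1/\delta)$.
\item \emph{Simpler methods.} If $F$ is strongly convex, all honest local models approach one point, and their median suffices. If gradient norms are known to be comparable across clients, the clients can validate each other's models. The rates of these methods depend on the condition number or on the ratio of the norms. Neither quantity is bounded under our assumptions, and neither appears in \eqref{e:main}.
\end{itemize}
\end{remark}

\subsection{Breakdown Point Analysis}

\begin{theorem}\label{thm:sharp}
Consider $M\ge2$ clients of equal weight, at most $B\ge1$ of them Byzantine, under Assumptions~\ref{ass:convex}, \ref{ass:align} and~\ref{ass:star}.
\begin{enumerate}
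\item[(a)] If $2B+r\le M$, then for every $\gamma>0$ a single network with $N=M^{\mathcal O(r)}$ gives \eqref{e:main} for all Byzantine sets.
\item[(b)] If $2B+r>M$ and $\gamma\le1/r$, then every algorithm has expected gap at least $LR^2/2$ on some instance.
\end{enumerate}
In particular, for $r=1$ the breakdown point is exactly $1/2$ for every $\gamma\in(0,1]$.
\end{theorem}

The next theorem identifies three situations in which the threshold \eqref{e:nga} cannot be passed. Call an algorithm \emph{direction-only} if it learns about the losses solely by asking clients for normalized gradients at points of its choice, and halts almost surely. It may use randomness, memory and unlimited computation. Both Fed-NGA and Fed-MFA can be run in this way.

\begin{theorem}\label{thm:limits}
Let $k\ge2$, $\gamma=1/k$ and $r=1$. Take $k+1$ clients of equal weight with one attacker, so that $\beta=\gamma/(1+\gamma)$. Let $p=k$ and use full batches.
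\begin{enumerate}
\item[(a)] \emph{Non-convex local losses.} For every direction-only algorithm there is an instance on which $\norm{\nabla F(\hat w)}\ge1/2$ with probability at least $1/(2k+2)$. In this instance all losses are $k$-smooth, $F(0)-\inf F=\ln2$, and at every point all local gradients are nonzero and have cosine at least $\gamma$ with $\nabla F$.
\item[(b)] \emph{No common minimizer.} Under Assumptions~\ref{ass:convex} and~\ref{ass:align} alone, with $L=R=1$, every algorithm has expected gap at least $1/(2k+2)$ on some instance.
\item[(c)] \emph{Symmetric aggregation.} There are strongly convex quadratic losses, satisfying Assumptions~\ref{ass:convex}--\ref{ass:star} for all clients, with the following property. Let $A$ be any rule that is symmetric in its arguments and commutes with orthogonal maps. If each step adds to the model a multiple of $A$ applied to the normalized uploads, the attacker can keep the model at $0\ne w^*$ forever.
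\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:sharp} and~\ref{thm:limits}]
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
The instances in part (a) satisfy every hypothesis of the zero-gap theorem of \citet{zuo2024}, except that \eqref{e:nga} holds with equality. So at $\gamma=1/k$, Fed-NGA has the best possible threshold for a convergence rate that is uniform over their non-convex class, among direction-only algorithms. Convexity raises the threshold from $1/(k+1)$ to $1/2$.
\end{remark}

\section{Conclusion}

For convex losses, any acute angle between local and global gradients permits zero optimality gap against any Byzantine minority, at a polynomial rate and with normalized gradients alone. When only groups of $r$ clients are aligned, the exact condition is $2B+r\le M$. Both results follow from one reduction, which makes every Byzantine reply a valid constraint and places the output near the convex hull of honest models.

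The results are theoretical, and we report no experiments. The network size is a polynomial of high degree in $1/\tau$ and is exponential in $r$. The algorithm needs bounds on $R$, $\gamma$ and $\tau$, and it uses $\widetilde{\mathcal O}(\varepsilon^{-2})$ gradient evaluations in total to reach gap $\varepsilon$. We do not claim that these costs are optimal. For non-convex losses, our lower bound matches \eqref{e:nga} only when $1/\gamma$ is an integer.

\appendix

\section{The Scope of Assumptions~\ref{ass:align} and~\ref{ass:star}}\label{app:assumptions}

\textbf{Relation to the Type II assumptions.} Write $v=\nabla F/\norm{\nabla F}$ and $\bar u_m=\nabla F_m/\norm{\nabla F_m}$. \citet{zuo2024} assume $\norm{\bar u_m-v}\le\theta'$ for all clients, and $\E\norm{u_m-\bar u_m}\le\sigma'$. We read these bounds as holding wherever $\nabla F\neq0$. Since $\ip{\bar u_m}{v}=1-\norm{\bar u_m-v}^2/2$, they give Assumption~\ref{ass:align} with $r=1$ and
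\[
\gamma=1-(\theta')^2/2-\sigma',
\]
provided this is positive. Their condition for zero gap is $(2-(\theta')^2/2-\sigma')(1-\beta)>1$, which is \eqref{e:nga}.

Now let the local losses be convex, use full batches, and let $\theta'<\sqrt2$. Averaging $\ip{\nabla F_m}{v}\ge\gamma\norm{\nabla F_m}$ over the clients gives
\[
\gamma\sum_m\alpha_m\norm{\nabla F_m(w)}\le\norm{\nabla F(w)}\qquad\text{whenever }\nabla F(w)\ne0 .
\]
Suppose the initial model is not optimal, and let $w^*$ be the nearest minimizer. It is a limit of non-optimal points, so continuity gives $\nabla F_m(w^*)=0$ for all $m$. Convexity of $F_m$ then yields Assumption~\ref{ass:star}. With minibatches, that assumption holds if the sample losses are convex and $w^*$ minimizes each of them.

\textbf{Committees.} If Assumption~\ref{ass:align} holds for $r$, then it holds for $r+1$, by averaging over the $r$-element subsets of a committee. The converse fails. Let $P_1,\dots,P_M$ be orthogonal projections onto proper subspaces, with $\sum_m\alpha_mP_m=cI$. Suppose $\sum_{m\in S}P_m\succeq\kappa I$ for all $|S|=r$, where $\kappa>0$. For any nonzero positive semidefinite matrix $A$, take the least-squares losses
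\[
F_m(w)=\tfrac12\ip{w-w^*}{(P_m\otimes A)(w-w^*)} .
\]
Then $\nabla F_m=c^{-1}(P_m\otimes I)\nabla F$, so $\ip{u_m}{v}=\norm{(P_m\otimes I)v}$. Over a committee, the squares of these numbers sum to at least $\kappa$. Hence Assumption~\ref{ass:align} holds with $\gamma=\sqrt\kappa/r$, however ill-conditioned $A$ is. Yet every client has minimizers that are not optimal for $F$, so the assumption fails for $r=1$.

\section{Related Works in Detail}\label{app:related}

\subsection{Zero Optimality Gap and Convex Validity}

\citet{gupta2020} characterize exact fault tolerance for convex losses by $2B$-redundancy: any $M-2B$ honest clients must determine the set of minimizers. Their general algorithm minimizes exactly over exponentially many subsets. Their efficient algorithm needs strong convexity and a Byzantine fraction of order $\mu/L$. Assumption~\ref{ass:align} is a directional form of redundancy, and Theorem~\ref{thm:sharp}(b) adapts their indistinguishability argument.

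\citet{allouah2023} prove that $(G,b)$-gradient dissimilarity limits the breakdown point to $1/(2+b^2)$. \citet{gaucher2026} and \citet{ruan2026} sharpen the rates in that model, where zero gap corresponds to $G=0$. Honest gradients of equal length with cosine $\gamma$ to their mean have $b^2=\gamma^{-2}-1$. This route therefore tolerates at most a fraction $\gamma^2/(1+\gamma^2)$. \citet{turan2020} obtain an angle-dependent threshold for the normalized subgradient method under random corruption.

The requirement that the output lie in the convex hull of the honest inputs is called convex validity. For fixed inputs it needs $M>(p+1)B$ \citep{mendes2015}. Recent work removes the dimension by enlarging the hull to a ball \citep{cambus2026,milentijevic2026}. That relaxation does not suffice here, because a ball around good models can contain bad ones. Theorem~\ref{thm:hull} keeps the hull, up to a vanishing error. In exchange, it lets the server choose where honest training starts and assumes \eqref{e:fejer}.

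\subsection{Origins of the Techniques}

Building reliable networks from unreliable edges goes back to \citet{moore1956}. Lemma~\ref{lem:network} is a version of the majority amplification of \citet{valiant1984}. \citet{hirt2000} and \citet{cohen2013} use majority formulas to compose secure multiparty protocols. Representing the convex hull of a union by homogenized copies is due to \citet{balas1985}. \citet{fiorini2021} evaluate Boolean formulas on convex sets by taking intersections and convex hulls, and \citet{marcucci2024} use flows of homogenized points for shortest paths. The projection argument is classical \citep{agmon1954,bauschke1996}, and the local step \eqref{e:local} is Fed-NGA run within a committee. What we add is their combination for Byzantine optimization, in which an honest path guarantees feasibility and an honest cut guarantees the quality of the output.

\section{Proof of Lemma~\ref{lem:network} and Cost of a Round}\label{app:network}

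\textbf{One gate.} Suppose two of $X,Y,Z$ are safe. One branch of $\Maj(X,Y,Z)$ consists of these two, which gives an honest path. Every branch contains one of them, which gives an honest cut. So $\Maj(X,Y,Z)$ is safe.

\textbf{Amplification.} Let the three inputs be independent, each safe with probability at least $(1+b)/2$, where $0<b<1$. The output is then safe with probability at least $(1+b')/2$, where $b'=(3b-b^3)/2$. Direct calculation gives
\[
1-b'^2=(1-b^2)^2\,\frac{4-b^2}{4}\le(1-b^2)^2
\]
and
\[
\frac{b'^2}{1-b'^2}=\frac{b^2}{1-b^2}\cdot\frac{(3-b^2)^2}{(1-b^2)(4-b^2)}\ge\frac94\cdot\frac{b^2}{1-b^2}.
\]
The last step uses $4(3-s)^2-9(1-s)(4-s)=21s-5s^2\ge0$ for $s\in[0,1]$.

Start from $b=\tau/2$. By the second inequality, $\lceil\log_{3/2}(2/\tau)\rceil$ levels give $b^2/(1-b^2)\ge1$, that is, $1-b^2\le1/2$. By the first, $\lceil\log_2\log_2(1/\delta)\rceil$ further levels give $1-b^2\le\delta$. The failure probability is then at most $(1-b)/2\le\delta$.

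\textbf{Committees.} We show by downward induction on $|S|$ that $\Net(S)$ is safe with probability at least $1-\delta$ whenever $S\subseteq\cH$. For $|S|=r$ it is always safe. For $|S|<r$, a sampled client is honest with probability
\[
\frac{\alpha(\cH\setminus S)}{\alpha(\cH\setminus S)+\alpha(\cB)}\ge\frac{1+\tau}{2}.
\]
The $3^D$ inputs are independent, and each is safe with probability at least $(1+\tau)(1-\tau/4)/2\ge(1+\tau/2)/2$. Amplification completes the induction.

The size bound follows from $N=6^{rD}$, $\log_{3/2}6<4.42$ and $\log_26<2.59$. For the last claim, take $\delta=\tau2^{-M-2}$ and a union bound over the at most $2^M$ sets $\cB$. With probability at least $3/4$, the sampled network is safe for all of them. \qed

\medskip
\textbf{Cost of a round.} The projections onto $\cK$ and onto a halfspace have closed forms and take $\mathcal O(p)$ operations per edge. To project given edge vectors onto $\cA$, make two passes through the recursive structure.

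The upward pass assigns a fitted value to each subnetwork. For an edge it is the given vector. For a branch it is the average over its two copies. For three parallel branches it is their sum. By induction, the least squared distance to a flow of value $a$ on $\cN_h$ is a constant plus $(2/3)^h\norm{a-\hat a}^2$, where $\hat a$ is the fitted value. Indeed, series composition doubles the coefficient and parallel composition divides it by three.

The downward pass starts from the fitted value of the whole network, with its last coordinate replaced by $R$. It splits the difference between target and fitted value equally among the three branches, and passes each branch's target to both of its copies. The two passes take $\mathcal O(pN)$ operations.

\section{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

\textbf{Step 1: honest constraints.} Consider an honest edge in some round, and drop the indices. We have $\norm y\le R$ because $\tilde z\in\cK$. Suppose $\mu>0$, and put $d=y-q$. Expanding \eqref{e:fejer} gives $2\ip{d}{y-w^*}\ge\norm d^2-\rho^2$. Therefore
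\[
\ip{a}{y-w^*}\ge\frac{(\norm d-\rho)(\norm d+\rho)}{2\norm d}\ge\mu .
\]
Thus $\ip{a}{w^*}\le c$, which means $(w^*,R)\in H$. It also follows that $\mu\le2R$ and $-R\le c\le R$.

The normal $(a,-c/R)$ of $H$ therefore has length at most $\sqrt2$. Its inner product with $\tilde z=\lambda(y,R)$ is $\lambda\mu$. So on every honest edge
\begin{equation}\label{e:honest}
\lambda\mu\le\sqrt2\,\norm{\tilde z-\hat z},\qquad\mu\le2R,\qquad\norm{y-q}\le\rho+2\mu .
\end{equation}
These inequalities also hold when $\mu=0$.

\textbf{Step 2: a flow that satisfies every constraint.} Choose a path with honest labels. Set $z^*_e=(w^*,R)$ on this path and $z^*_e=0$ elsewhere. By (P), $z^*\in\cA$, and clearly every $z_e^*$ lies in $\cK$.

On the path, $z^*_e\in H^t_e$ by Step~1. Off the path, $z^*_e=0\in H^t_e$, because every halfspace that the algorithm constructs contains the origin, \emph{whatever the reply was}. So every projection in the algorithm is onto a closed convex set that contains $z^*$.

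Such a projection satisfies $\norm{\Pi z-z^*}^2\le\norm{z-z^*}^2-\norm{z-\Pi z}^2$. Define
\[
V_t=\sum_e\Bigl(\norm{z^t_e-\tilde z^t_e}^2+\norm{\tilde z^t_e-\hat z^t_e}^2\Bigr).
\]
Then $\norm{z^{t+1}-z^*}^2\le\norm{z^t-z^*}^2-V_t$. Since $z^0=\Pi_\cA(0)$, we obtain
\begin{equation}\label{e:budget}
\sum_{t<T}V_t\le\norm{z^0-z^*}^2\le\norm{z^*}^2\le2^{h}\cdot2R^2 .
\end{equation}

\textbf{Step 3: reading the flow across the honest cut.} Fix a round and drop the index $t$. Put $\Lambda=\sum_{e\in C}\lambda_e$. Let $\pi_e=\lambda_e/\Lambda$ if $\Lambda>0$, and let $\pi$ be uniform otherwise. In both cases $\lambda_e=\Lambda\pi_e$, and $\pi$ is determined before the replies. Define
\[
\bar y=\sum_{e\in C}\pi_ey_e,\qquad\bar q=\sum_{e\in C}\pi_eq_e,\qquad(x,s)=\sum_{e\in C}(z_e-\tilde z_e).
\]
By (C), $(w,R)=\Lambda(\bar y,R)+(x,s)$. Hence $s=(1-\Lambda)R$ and $w-\bar y=x-(1-\Lambda)\bar y$. Since $\norm{\bar y}\le R$,
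\[
\norm{w-\bar y}\le\norm x+|s| .
\]
All edges of $C$ are honest, so \eqref{e:honest} gives
\[
\norm{\bar y-\bar q}\le\rho+2\sum_{e\in C}\lambda_e\mu_e+2(1-\Lambda)\sum_{e\in C}\pi_e\mu_e
\le\rho+\sqrt8\sum_{e\in C}\norm{\tilde z_e-\hat z_e}+4|s| .
\]
Add the two bounds and use $\norm x+5|s|\le\sqrt{26}\,\norm{(x,s)}$. By Cauchy--Schwarz and $|C|=3^h$,
\[
\norm{w^t-\bar q^t}\le\rho+\sum_{e\in C}\Bigl(\sqrt{26}\,\norm{z_e-\tilde z_e}+\sqrt8\,\norm{\tilde z_e-\hat z_e}\Bigr)
\le\rho+\sqrt{34\cdot3^h\,V_t}.
\]

\textbf{Step 4: averaging.} Concavity of the square root and \eqref{e:budget} give
\[
\Bigl\lVert\hat w-\frac1T\sum_{t<T}\bar q^t\Bigr\rVert\le\rho+\sqrt{\frac{34\cdot3^h\cdot2^{h}\cdot2R^2}{T}}=\rho+R\sqrt{\frac{68N}{T}} .
\]
This is \eqref{e:hull}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The choice of parameters gives $\rho=3R\ln K/(\gamma\sqrt K)$, so $9R^2/K\le\rho^2\le R^2$.

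\textbf{Step 1: local training satisfies \eqref{e:fejer}.} Consider an honest committee started at $y$, with $\norm y\le R$. Let $g_i$ be the average of the normalized gradients in \eqref{e:local}. Then $\norm{g_i}\le1$, and $\ip{g_i}{y_i-w^*}\ge0$ by Assumption~\ref{ass:star}. Hence, almost surely,
\[
\norm{y_{i+1}-w^*}^2\le\norm{y_i-w^*}^2+\eta^2 .
\]
Summing proves \eqref{e:fejer}, since $K\eta^2=\rho^2$. It also shows that $\norm{y_i-w^*}\le\sqrt{4R^2+\rho^2}\le3R$ for all $i\le K$.

\textbf{Step 2: honest replies are nearly optimal.} Let $\Delta_i=F(y_i)-F(w^*)$. Convexity gives $\Delta_i\le3R\norm{\nabla F(y_i)}$. By smoothness and Assumption~\ref{ass:align},
\[
\E[\Delta_{i+1}\mid y_i]\le\Delta_i-\eta\gamma\norm{\nabla F(y_i)}+\frac{L\eta^2}{2}
\le\Bigl(1-\frac{\ln K}{K}\Bigr)\Delta_i+\frac{L\eta^2}{2}.
\]
Smoothness also gives $\Delta_0\le2LR^2$. Unrolling the recursion,
\begin{equation}\label{e:reply}
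\E[F(q)-F(w^*)\mid y]\le\frac{2LR^2}{K}+\frac{L\eta^2K}{2\ln K}\le\Bigl(\frac29+\frac12\Bigr)L\rho^2\le L\rho^2 .
\end{equation}

\textbf{Step 3: the output.} By Step~1, Theorem~\ref{thm:hull} applies. Let $\bar q=\frac1T\sum_t\sum_{e\in C}\pi^t_eq^t_e$. The weights $\pi^t$ and the starting points $y^t_e$ are fixed before the minibatches of round $t$ are drawn. So convexity and \eqref{e:reply} give $\E F(\bar q)-F(w^*)\le L\rho^2$.

Smoothness implies $\norm{\nabla F(w)}^2\le2L(F(w)-F(w^*))$ for all $w$. This is the first inequality in \eqref{e:main}. It also gives
\begin{align*}
F(\hat w)-F(w^*)&\le F(\bar q)-F(w^*)+\norm{\nabla F(\bar q)}\norm{\hat w-\bar q}+\tfrac L2\norm{\hat w-\bar q}^2\\
&\le2\bigl(F(\bar q)-F(w^*)\bigr)+L\norm{\hat w-\bar q}^2 .
\end{align*}
By \eqref{e:hull}, $\norm{\hat w-\bar q}^2\le2\rho^2+136R^2N/T$. Therefore
\[
\E F(\hat w)-F(w^*)\le4L\rho^2+\frac{136LR^2N}{T}.
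\]
Substituting the value of $\rho$ gives \eqref{e:main}. \qed

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:limits}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\textbf{Part (a).} Every set of at most $B$ attackers satisfies Assumption~\ref{ass:majority} with $\tau=1/M$. Apply the last claim of Lemma~\ref{lem:network} and then Theorem~\ref{thm:main}.

\textbf{Part (b).} Since $2B+r>M$, there are disjoint nonempty sets $P_+$ and $P_-$, each of size at most $B$, that leave out at most $r-1$ clients. Let $p=1$, and give the clients left out the zero loss.

In world $\pm$, all clients of $P_+\cup P_-$ have true loss $(w\mp1)^2/2$, and $P_\mp$ is Byzantine. Thus $F_\pm(w)=L(w\mp1)^2/2$ with $L=|P_+\cup P_-|/M$, and Assumptions~\ref{ass:convex} and~\ref{ass:star} hold with $R=1$. Every honest committee contains a member of $P_\pm$, so Assumption~\ref{ass:align} holds with $\gamma=1/r$.

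Let the attackers behave as they would if they were honest in the other world. The output then has the same distribution in both worlds. Since $F_+(w)+F_-(w)\ge L$ for all $w$, one of the two expected gaps is at least $L/2$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

Index the clients by $0,\dots,k$. Let $n_0,\dots,n_k\in\R^k$ be the unit vertices of a regular simplex, so that $\sum_jn_j=0$ and $\ip{n_j}{-n_m}=1/k$ for $m\ne j$. Every $w$ satisfies $\ip{n_j}{w}\ge0$ for some $j$. Let $\psi(s)=\ln(1+e^s)$. Then $0<\psi'<1$, $0<\psi''\le1/4$, and $\psi'(s+s')\le e^{|s'|}\psi'(s)$.

\textbf{Part (a).} Run the algorithm in an ideal world where client $m$ always answers $-n_m$. (If it need not halt on these answers, note that they are the normalized gradients of the smooth losses $\psi(-\ip{n_m}{w})$; our definition requires halting on all such inputs.) Choose $Q$ such that, with probability at least $1/2$, all its queries have norm at most $Q$. For some $j$, this event and $\ip{n_j}{\hat w}\ge0$ occur together with probability at least $1/(2k+2)$. Fix this $j$.

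For $m\ne j$, write $-kn_m=n_j+b_m$. Then $b_m\perp n_j$ and $\norm{b_m}^2=k^2-1$. Choose a bounded $C^2$ function $\zeta$ with $0\le\zeta'\le1$, $|\zeta''|\le1$, and $\zeta(s)=s$ for $|s|\le kQ$. Put $Z=\sup|\zeta|$ and $\epsilon=e^{-Z}/(2k^3)$. Define
\begin{align*}
F(w)&=\psi(\ip{n_j}{w}),\\
F_m(w)&=\epsilon\,\psi\bigl(\ip{n_j}{w}+\zeta(\ip{b_m}{w})\bigr)\quad(m\ne j),\\
F_j&=(k+1)F-\sum_{m\ne j}F_m .
\end{align*}
The local losses average to $F$, and $F(0)-\inf F=\ln2$.

For $m\ne j$, the gradient $\nabla F_m$ is a positive multiple of $n_j+\zeta'b_m$. Its cosine with $n_j$ is at least $1/k$ everywhere, and its direction is $-n_m$ when $\norm w\le Q$. Moreover,
\[
\Bigl\lVert\sum_{m\ne j}\nabla F_m\Bigr\rVert\le\epsilon k^2e^Z\norm{\nabla F}\le\norm{\nabla F}.
\]
So $\nabla F_j$ is nonzero and has cosine at least $k/(k+2)\ge1/k$ with $\nabla F$. Finally, $\norm{\nabla^2F_m}\le2\epsilon k^2\le1/k$ for $m\ne j$, and $\norm{\nabla^2F_j}\le(k+1)/4+1\le k$.

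Let client $j$ be Byzantine and always answer $-n_j$. The run agrees with the ideal run as long as the queries have norm at most $Q$. So with probability at least $1/(2k+2)$ we have $\ip{n_j}{\hat w}\ge0$, and hence $\norm{\nabla F(\hat w)}\ge\psi'(0)=1/2$.

\textbf{Part (b).} Let every client $m$ behave as an honest client with loss $G_m(w)=\psi(-\ip{n_m}{w})$. In world $j$, client $j$ is Byzantine, the others have true losses $G_m$, and the true loss of client $j$ is chosen to make the average equal to
\[
F^{(j)}(w)=\tfrac12\max\{1+\ip{n_j}{w},\,0\}^2 .
\]
This function is convex and $1$-smooth, and attains its minimum $0$ at $-n_j$. The honest normalized gradients are $-n_m$, so Assumption~\ref{ass:align} holds with $\gamma=1/k$. The $k+1$ worlds are indistinguishable, and $\sum_jF^{(j)}(w)\ge1/2$ for all $w$. One expected gap is therefore at least $1/(2k+2)$.

\textbf{Part (c).} Put $w^*=-n_0$ and $s=\sqrt{1-\gamma^2}$. For $m\ge1$, write $-n_m=\gamma n_0+s\,e_m$, where $e_m$ is a unit vector orthogonal to $n_0$. Let $A_m$ have the matrix
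\[
\begin{pmatrix}\gamma&s\\ s&(1+s^2)/\gamma\end{pmatrix}
\]
in the basis $(n_0,e_m)$, and let it be the identity on the orthogonal complement. This block has determinant $1$ and trace $2/\gamma$. Hence $0\prec A_m\preceq2kI$ and $A_m^2+I\preceq(2/\gamma)A_m$. The second relation gives
\[
\ip{x}{A_mx}\ge\frac\gamma2\bigl(\norm{A_mx}^2+\norm x^2\bigr)\ge\gamma\norm{A_mx}\norm x .
\]
Define
\[
F(w)=\tfrac12\norm{w-w^*}^2,\qquad F_m(w)=\frac{\ip{w-w^*}{A_m(w-w^*)}}{4k^2}\quad(m\ge1),\qquad F_0=(k+1)F-\sum_{m\ge1}F_m .
\]
The Hessians of $F_1,\dots,F_k$ sum to a matrix of norm at most $1$. So $F_0$ is strongly convex, and its gradient has cosine at least $k/(k+2)\ge\gamma$ with $\nabla F$. All clients thus satisfy Assumptions~\ref{ass:convex}--\ref{ass:star}.

At $w=0$, honest client $m\ge1$ has normalized gradient $A_mn_0=-n_m$. Let the attacker, client $0$, upload $-n_0$. The uploads form a regular simplex, so the aggregate is fixed by every symmetry of that simplex. The only such vector is $0$, and the model never moves. \qed

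\end{document}
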